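# Long-Range Random Walks on Every Graph: One Edge Weighting for All Roots and All Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that reads a node through random walks can use a distant node only if some walk arrives there. Can one transition rule make this happen from every root, whatever the topology? We show that it can, once the rule is fitted to the graph. Every connected undirected graph with $n$ nodes has an edge weighting whose lazy walk $P$ satisfies
$$\|P^t(u,\cdot)-P^t(v,\cdot)\|_{\rm TV}\le \psi(u,v)\sqrt{8\log n/t}$$
for all $u,v,t$, where $\psi$ is the shortest-path distance. The same walk has $P^t(u,v)\ge 1/(16n)$ whenever $t\ge32\,\psi(u,v)^2\log n$. Nothing is assumed about degrees, growth, or curvature. The time scale of the first bound is optimal among weightings with stationary probabilities at least $n^{-2}$.

This weighting comes from a fixed-point theorem and is not constructive. For a prescribed radius $r$, we give a polynomial-time construction by gradient descent on a return-probability loss. It leads to a second-order walk, shared by all roots, for which $O(m\log m)$ walks of length $O(r\log^4 n)$ reconstruct any given ball of radius $r$ with high probability. Here $m$ is the number of edges of the graph, and the walks record node identities. In contrast, a shared first-order rule can need nearly quadratic length with polynomially many walks, and node2vec can need exponentially many walks at cubic length.

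## 1 Introduction

Random walks turn a graph into sequences, and sequences are what a Transformer reads. Tang and Chen [1] build a graph foundation model on this idea. They represent a root node by $k$ independent walks of length $\ell$ and mark each visited node with its distance from the root. Their reason for preferring walks to sampled neighborhoods is range. Their main theorem asserts that polynomially many node2vec walks [2] of length $\Theta(r)$ reconstruct any ball of radius $r$ in a bounded-degree graph.

That assertion fails on some trees of maximum degree three (Theorem 4.7(a)). A walk can travel far and still miss a particular node with overwhelming probability. The question behind the assertion remains: does every graph carry *some* walk of this kind that does the job?

*We look for a sampler whose range is guaranteed regardless of topology*, and we place four demands on it.

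- **D1:** One transition rule serves every root, and the walker remembers at most its previous node.
- **D2:** The guarantee holds for every root and target in every connected graph, without adding edges between distinct nodes.
- **D3:** The number of walks is at most nearly linear in the size of the graph.
- **D4:** The length of a walk depends on the radius, and only polylogarithmically on the size of the graph.

The difficulty lies in D1 and D2. A walker that carries its own root can simply follow that root's breadth-first tree. A shared rule must serve all overlapping balls at once, and strengthening an edge for one ball draws probability away from others. Cutting the graph into clusters abandons the pairs that straddle a boundary. Classical heat kernel theory gives bounds of the required form, but under hypotheses such as volume doubling or nonnegative curvature, which general graphs do not satisfy.

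In this paper we show that edge weights can replace these hypotheses, at the price of a factor $\log n$ in time. The entropy of a walk cannot exceed $\log n$. This forces walks from the two ends of an *average* edge to merge, where the average is taken under the weights themselves. A fixed point that moves weight to the worst edges then makes *every* edge as good as the average.

We make four contributions.

- We prove that every connected graph has one weighting with a gradient estimate and a heat kernel lower bound at all pairs and all times (Theorem 4.3). One weighting likewise reconstructs balls of every radius $r$ at length $O(r^2\log n)$ (Theorem 4.4). These are existence results.
- For a prescribed radius, we give a label-free loss for which every approximate stationary point is a good sampler. Gradient descent finds one in polynomially many steps (Theorem 4.5).
- For a prescribed radius, we show that one step of memory reduces the length to $O(r\log^4n)$ on every connected graph (Theorem 4.6).
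- We prove that fitting the rule to the graph, the step of memory, and the factor $\log n$ in the gradient estimate are each necessary, in the senses stated in Theorem 4.7.

## 2 Related work

Two earlier results are closest to ours.

Olesker-Taylor and Zanetti [3] perturb any reversible chain by a fraction $\varepsilon$ of its weight, placed on a breadth-first tree. The new chain has spectral gap $\Omega(\varepsilon/\mathrm{diam}^2)$. For a uniform target distribution, it mixes in time $O(\varepsilon^{-1}\mathrm{diam}^2\log n)$. This controls a single scale, the diameter. With the same perturbation budget, Theorem 4.3 gives $P^t(u,v)\ge\pi(v)/4$ after $O(\varepsilon^{-1}\psi(u,v)^2\log n)$ steps, for all pairs simultaneously. Here $\pi$ is the stationary distribution.

Benjamini, Duminil-Copin, Kozma, and Yadin [4] bound the distance between walks from neighboring nodes by an entropy increment; see also [5] for groups. Their bound is an average over a stationary environment. Lemma B.1 is a finite form of their argument, and we do not claim it as new. Our step is to choose the environment so that the bound holds at every edge and every time.

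Appendix A discusses further connections and the origins of our tools.

## 3 Methodology

This section describes the three ingredients of the samplers: weighted walks, a loss for the weights, and a rule that uses one step of memory.

Throughout, $G(V,E)$ is a finite, simple, connected, undirected graph with $n\ge2$ nodes and $m$ edges. Logarithms are natural unless a base is shown, and all implied constants are absolute. We also need loops and parallel edges in auxiliary graphs. Sections 3.1 and 3.2, and the proofs in Appendices B.1–B.3, apply to any connected multigraph with at most $n$ nodes and between $1$ and $n^2$ edges.

### 3.1 Weighted walks

An edge $e$ has endpoints $e^-$ and $e^+$, which coincide for a loop. Let $a_e=\mathbf 1_{e^-}+\mathbf 1_{e^+}\in\mathbb R^V$. A *weighting* is a strictly positive probability vector $c$ on the edges. Put $\pi=\frac12\sum_ec_ea_e$.

At node $x$, the *weighted walk* **selects** edge $e$ with probability $c_ea_e(x)/(2\pi(x))$. It then tosses a fair coin, and **crosses** $e$ on heads or stays at $x$ on tails. Its transition matrix is
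$$P=\tfrac14\,\mathrm{diag}(\pi)^{-1}\sum_ec_e\,a_ea_e^{\top}.\tag{1}$$
On a simple graph this is the usual lazy walk with conductances $c$. It is reversible with stationary distribution $\pi$, and its eigenvalues lie in $[0,1]$. Hence
$$K_t(x,y):=P^t(x,y)/\pi(y)$$
is symmetric and positive semidefinite, and $K_t(x,x)\ge1$. For a walk from $u$,
$$\Pr[\text{step } t+1\text{ selects }e]=\tfrac12c_e\big(K_t(u,e^-)+K_t(u,e^+)\big).\tag{2}$$

### 3.2 Self-supervised training: the return loss

Add one loop at each node, and let $m'$ be the resulting number of edges. Selecting a loop means waiting. Write $c=\mathrm{softmax}(\theta)$ with $\theta\in\mathbb R^{m'}$. For a radius $r\ge1$, set
$$\lambda=\log(5m'),\qquad t=\lceil360\,r^2\lambda\rceil,$$
and define
$$\mathcal L(\theta)=\sum_{x}P^{t+1}(x,x)-\frac{\lambda}{m'}\sum_e\log(m'c_e).\tag{3}$$
The first term penalizes walks that end where they began. The second is $\lambda$ times the relative entropy $\mathrm{KL}(\text{uniform}\,\|\,c)$. The loss refers to no labels, targets, or shortest paths.

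### 3.3 One step of memory

Suppose that $V$ is partitioned into connected clusters. Each cluster has a *center* and a spanning tree rooted there. Given positive numbers $(c_e)_{e\in E}$, define weights on directed edges, working up from the leaves:
$$\omega(x,y)=\begin{cases}c_{xy}&\text{if $xy$ is not a tree edge},\\ 2c_{xy}&\text{if $y$ is the parent of $x$},\\ W(y)&\text{if $y$ is a child of $x$},\end{cases}\qquad W(x)=\sum_{y:\,xy\in E}\omega(x,y).$$

The *tree-guided walk* at $x$ behaves as follows.

- If $x$ is a center, or the previous node was the parent of $x$, it moves to a neighbor $y$ with probability $\omega(x,y)/W(x)$.
- Otherwise, including at the first step from a non-center, it moves to the parent of $x$.

Like node2vec, this walk is second-order: the next step depends only on the current and previous nodes. It is specified by $O(m)$ numbers.

## 4 Theoretical analysis

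We now state the guarantees. All proofs are in Appendix B.

**Definition 4.1.** Let $\psi$ be the shortest-path distance. The *ball* $\mathcal B_{u,r}$ is the subgraph induced by $\{v:\psi(u,v)\le r\}$, and $m_{u,r}$ is its number of edges. Walks from $u$ *reconstruct* $\mathcal B_{u,r}$ if together they cross all of its edges.

As in the analysis of [1], walks record node identities and distances from the root. For $r\ge1$, the ball is then read off by keeping the recorded edges whose endpoints both have distance at most $r$.

**Definition 4.2.** The *Hellinger distance* between the walks from $u$ and $v$ at time $t$ is
$$h_t(u,v)=\Big\|\sqrt{P^t(u,\cdot)}-\sqrt{P^t(v,\cdot)}\Big\|_2 .$$
It is an upper bound on their total variation distance.

The main theorem says that moving a small fraction of the weight makes any weighted graph regular at all scales.

**Theorem 4.3.** *For every weighting $\nu$ of $G$ and every $\varepsilon\in(0,1)$, there is a weighting $c\ge(1-\varepsilon)\nu$ such that, for all $u,v\in V$ and all $t\ge0$,*
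$$h_t(u,v)^2\le\frac{4\,\psi(u,v)^2\log n}{\varepsilon\,(t+1)}\tag{4}$$
*and*
$$P^{2t}(u,v)\ge\Big(1-\frac{4\,\psi(u,v)^2\log n}{\varepsilon\,(t+1)}\Big)\pi(v).\tag{5}$$
*In particular, some weighting satisfies (4) with $\varepsilon=\frac12$, has $\pi\ge1/(4n)$ everywhere, and has*
$$P^t(u,v)\ge\frac1{16n}\qquad\text{whenever } t\ge32\,\psi(u,v)^2\log n.\tag{6}$$

The order $1/n$ in (6) is optimal, because each row of $P^t$ sums to one. The entry $P^t(u,v)$ is also the sensitivity of node $u$ to node $v$ after $t$ rounds of linear message passing with $P$. Thus (6) bounds over-squashing in that model for all pairs, without rewiring.

For reconstruction, we would also like the number of walks to reflect the size of the root's surroundings.

**Theorem 4.4.** *$G$ has a weighting with the following property. For every integer $r\ge1$ there are $\ell=O(r^2\log n)$ and $2\le R=O(r\log n)$ such that, from any root $u$, step $\ell$ selects any given edge of $\mathcal B_{u,r}$ with probability $\Omega(1/M)$, where*
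$$M=\min\{m,\ m_{u,R}\log^2R\}.\tag{7}$$
*Consequently, for $\delta\in(0,\frac12)$, $O(M\log(m/\delta))$ independent walks of length $\ell$ reconstruct $\mathcal B_{u,r}$ with probability at least $1-\delta$.*

If the radius is fixed in advance, a sampler with the global bound can be trained. No global optimum is needed.

**Theorem 4.5.** *Fix $r\ge1$ and use the notation of Section 3.2. Suppose that $\|\nabla\mathcal L(\theta)\|_\infty\le\lambda/(2m')$. Then*
$$\tfrac12P^t(v,v)\le P^t(u,v)\le\tfrac32P^t(v,v)\qquad\text{whenever }\psi(u,v)\le r.\tag{8}$$
*Moreover, from any root $u$, step $t+1$ selects any given edge of $\mathcal B_{u,r}$ with probability at least $1/(20m')$. Gradient descent from $\theta=0$ reaches such a point in $O(n^2t^2m'^2)$ steps.*

Gradient descent from zero commutes with relabeling the nodes, so the trained sampler is permutation equivariant. Combining this training with the tree-guided walk gives nearly linear length.

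**Theorem 4.6.** *For every $r\ge1$, $G$ has a second-order walk with the following property. From any root $u$, it crosses any given edge of $\mathcal B_{u,r}$ within $\ell=O(r\log^4n)$ steps with probability at least $1/(120m)$. Hence, for $\delta\in(0,\frac12)$, $O(m\log(m/\delta))$ independent walks reconstruct $\mathcal B_{u,r}$ with probability at least $1-\delta$. The rule can be computed in randomized polynomial time, with real operations at unit cost.*

*If efficient computation is not required, $O(M\log(m/\delta))$ walks suffice, with $M$ as in (7) and $R=O(r\log^3n)$.*

When the ball is a whole bounded-degree graph, this is $O(n\log n)$ walks. The count proposed in [1] for that case is $\max(nr,n^2/r^2)\ge n^{4/3}$, at a length shorter by a polylogarithmic factor.

We finish with lower bounds. Call a sampler *local* if each step depends only on private randomness and on the nodes that the walk has visited, their neighbor lists, and their distances from the root. Its parameters may be tuned to the isomorphism type of the rooted graph. This includes node2vec with any $p$ and $q$.

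**Theorem 4.7.**

*(a) For infinitely many $n$, there are $r\ge n^{1/9}$ and a rooted $n$-node tree of maximum degree three and depth $r$ with the following property. For every local sampler, under some naming of the nodes, a walk of length $r^3$ reaches a specified node with probability at most $2^{-r/4}$.*

*(b) Fix any first-order Markov chain on the path with $r$ edges. If $k$ walks of length $\ell$ reconstruct the path with probability at least $\frac12$ from each of its two ends, then $\ell\ge r^2/(2\log(4k\ell))$.*

*(c) There are constants $d$ and $\gamma>0$ such that, for every $r\ge1$, arbitrarily large graphs of maximum degree $d$ have the following property. Under every weighting with $\min\pi\ge n^{-2}$, some pair at distance $r$ has $h_t\ge1$ at time $t=\lfloor\gamma r^2\log n\rfloor$.*

Part (a) contradicts Theorem 4.4 of [1]. The coupon-collector step in its proof treats the nodes at a given depth as equally likely, which they need not be. Part (b) shows that the memory in Theorem 4.6 cannot be dropped. Part (c) shows that the time scale $\psi^2\log n$ in (4) is optimal for fixed $\varepsilon$.

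## 5 Conclusions

No connected topology prevents a shared random-walk rule from having long range. One edge weighting connects all pairs at their diffusive time scale, up to a logarithm. For a prescribed radius, suitable weights can be trained from return probabilities, and one step of memory makes the length nearly linear.

**Limitations.** The rules are fitted to the whole graph, and we report no experiments. We do not know how to compute the all-scale weightings of Theorems 4.3 and 4.4 in polynomial time. The second-order rule depends on $r$, and we do not know whether its factor $\log^4n$ can be replaced by a constant. The local count (7) involves a ball larger than the one reconstructed. Finally, the results describe what the walks contain, not what a trained network extracts from them.

# Appendix

## A More related work

**Heat kernel estimates.** For a given lazy, uniformly elliptic walk, two-sided Gaussian bounds are equivalent to volume doubling together with a Poincaré inequality [6]. Total variation gradient estimates follow from nonnegative curvature; see, for example, [7, Lemma 6.1]. These results take the walk as given and impose conditions on it. We take an arbitrary graph and choose the walk.

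**Choosing weights.** Optimizing weights for global mixing goes back to [8]. Gurel-Gurevich, Nachmias, and Sachdeva [9] prove a logarithmic localization bound for electrical flows under every weighting, and [10] uses it to obtain a single weighting that is optimal for oblivious routing. Our argument has a similar outline. Those works bound currents, while we bound transition probabilities at each finite time.

**Faster walks.** Lifting a chain to a larger state space can remove diffusive behavior [11], and occasional steering can shorten the cover time [12]. Theorem 4.6 allows neither a controller nor any state beyond the previous node, and its length is set by the radius.

**Over-squashing.** The loss of long-range signal in message passing [13] is commonly treated by changing the edge set [14]. Sheaf structure offers an alternative that keeps the edges [15]. Inequality (6) needs only scalar weights.

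**Tools.** Lemma B.2 is a standard equilibrium lemma, proved with Nash's map [16]. The geometric series in Appendix B.2 is the iteration of Rubio de Francia [17].

## B Proofs for Section 4

### B.1 Proof of Theorem 4.3

**Lemma B.1.** *For every weighting $c$ and every $T\ge0$,*
$$\sum_ec_e\sum_{t=0}^Th_t(e^-,e^+)^2\le4\log n.$$

*Proof.* Let $H$ be Shannon entropy. For probability vectors $p$ and $q$,
$$H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2\ge\frac14\|\sqrt p-\sqrt q\|_2^2.\tag{9}$$
To see this, write one coordinate as $p_z=w(1+s)$ and $q_z=w(1-s)$ with $|s|\le1$. Its contribution to the left side is
$$\tfrac w2\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big]\ge\tfrac12ws^2,$$
while $(\sqrt{p_z}-\sqrt{q_z})^2=2w(1-\sqrt{1-s^2})\le2ws^2$.

Write $P^t_x=P^t(x,\cdot)$ and put
$$S_t=\sum_x\pi(x)H(P^t_x)=\sum_ec_e\,\frac{H(P^t_{e^-})+H(P^t_{e^+})}2.$$
After selecting $e$, the walk is at a uniformly random endpoint of $e$. Conditioning on the first selection therefore gives
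$$P^{t+1}_x=\sum_e\frac{c_ea_e(x)}{2\pi(x)}\cdot\frac{P^t_{e^-}+P^t_{e^+}}2.$$
By concavity of $H$ and $\sum_xa_e(x)=2$,
$$S_{t+1}\ge\sum_ec_e\,H\Big(\frac{P^t_{e^-}+P^t_{e^+}}2\Big).$$
Now (9) yields $S_{t+1}-S_t\ge\frac14\sum_ec_eh_t(e^-,e^+)^2$. Sum over $t$, using $S_0=0$ and $S_{T+1}\le\log n$. ∎

Let $\mathcal S$ be the closed simplex of probability vectors on $E$.

**Lemma B.2.** *Let $F:\mathcal S\to\mathbb R^E$ be continuous, and suppose that $\sum_eq_eF_e(q)\le\kappa$ for all $q\in\mathcal S$. Then some $q\in\mathcal S$ has $F_e(q)\le\kappa$ for all $e$.*

*Proof.* Put $g_e(q)=\max\{F_e(q)-\kappa,0\}$ and $\sigma(q)=\sum_eg_e(q)$. By Brouwer's theorem, the map $q\mapsto(q+g(q))/(1+\sigma(q))$ has a fixed point $q$. There $g(q)=\sigma(q)\,q$. If $\sigma(q)>0$, then $F_e(q)>\kappa$ on the support of $q$, contrary to the hypothesis. So $g(q)=0$. ∎

**Lemma B.3.** *Let $q\mapsto c(q)$ be a continuous map from $\mathcal S$ to the weightings, with $c(q)\ge\varepsilon q$ for all $q$. Then some $c(q)$ satisfies (4) for all $u,v,t$.*

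*Proof.* Let $F^T_e(q)=\sum_{t=0}^Th_t(e^-,e^+)^2$, computed under the weighting $c(q)$. This is continuous in $q$. Since $q\le c(q)/\varepsilon$, Lemma B.1 gives
$$\sum_eq_eF^T_e(q)\le\kappa:=\frac{4\log n}{\varepsilon}.$$
By Lemma B.2, the compact set $\{q:\max_eF_e^T(q)\le\kappa\}$ is nonempty. These sets decrease with $T$, so some $q$ lies in all of them. Fix it.

For probability vectors $p$ and $p'$, Cauchy–Schwarz gives
$$\sum_z\sqrt{(pP)_z(p'P)_z}\ge\sum_z\sum_y\sqrt{p_yp'_y}\,P(y,z)=\sum_y\sqrt{p_yp'_y}.$$
Since
$$\sum_z\sqrt{P^t(u,z)P^t(v,z)}=1-\tfrac12h_t(u,v)^2,\tag{10}$$
it follows that $h_t(u,v)$ is nonincreasing in $t$. Hence $(t+1)h_t(e^-,e^+)^2\le F_e^t(q)\le\kappa$ for every $e$ and $t$. The triangle inequality along a shortest path gives (4). ∎

**Lemma B.4.** *For every weighting and every nonempty $U\subseteq V$,*
$$K_{2t}(u,v)\ge\frac1{\pi(U)}\Big(\sum_{z\in U}\sqrt{P^t(u,z)P^t(v,z)}\Big)^2.$$

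*Proof.* By reversibility, $K_{2t}(u,v)=\sum_zP^t(u,z)P^t(v,z)/\pi(z)$. Restrict the sum to $U$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 4.3.* Apply Lemma B.3 to $c(q)=(1-\varepsilon)\nu+\varepsilon q$ to obtain (4). Lemma B.4 with $U=V$, together with (10), gives
$$K_{2t}(u,v)\ge\big(1-\tfrac12h_t(u,v)^2\big)^2\ge1-h_t(u,v)^2.$$
This proves (5).

For the last assertion, take $\varepsilon=\frac12$ and $\nu_{xy}=\frac1n\big(\frac1{\deg x}+\frac1{\deg y}\big)$. Then
$$\pi(v)\ge\tfrac14\sum_{e\ni v}\nu_e\ge\frac1{4n}.$$
If $t\ge32\,\psi(u,v)^2\log n$, then $s=\lfloor t/2\rfloor$ satisfies $s+1\ge16\,\psi(u,v)^2\log n$. By (5), $P^{2s}(u,v)\ge1/(8n)$. If $t$ is odd, the remaining step costs at most a factor of two, because $P(v,v)\ge\frac12$. ∎

### B.2 Proof of Theorem 4.4

**Proposition B.5** (Varopoulos–Carne bound [18]). *Let $P$ be an irreducible reversible chain on a finite graph that moves along an edge or stays put at each step. If $\pi$ is its stationary distribution, then for $t\ge1$,*
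$$P^t(u,z)\le2\sqrt{\pi(z)/\pi(u)}\;e^{-\psi(u,z)^2/(2t)}.$$

Since $\sum_z\sqrt{\pi(z)}\le\sqrt n$, this implies
$$\sum_{z:\,\psi(u,z)>\rho}P^t(u,z)\le2\sqrt{n/\pi(u)}\;e^{-\rho^2/(2t)}.\tag{11}$$

For an edge $e$, let $N(e,s)=\{f\in E:\psi(e^-,f^-)\le s\}$. For a vector $w$ on $E$, write $w(N)=\sum_{f\in N}w_f$.

**Lemma B.6.** *Some weighting $c$ satisfies (4) with $\varepsilon=\frac14$ and, for all $e\in E$ and $j\ge1$,*
$$c_e\ge\frac1{4m},\qquad c_e\ge\frac{c(N(e,2^j))}{2j(j+1)\,|N(e,2^{j+1})|}.\tag{12}$$

*Proof.* Define a linear operator by
$$(Aw)_e=\sum_{j\ge1}\frac1{j(j+1)}\cdot\frac{w(N(e,2^j))}{|N(e,2^{j+1})|}.$$
If $e\in N(f,2^j)$, then $N(e,2^{j+1})\supseteq N(f,2^j)$. So for $w\ge0$,
$$\sum_e\frac{w(N(e,2^j))}{|N(e,2^{j+1})|}=\sum_fw_f\sum_{e\in N(f,2^j)}\frac1{|N(e,2^{j+1})|}\le\|w\|_1,$$
and therefore $\|Aw\|_1\le\|w\|_1$. For $q\in\mathcal S$, put
$$w(q)=\sum_{i\ge0}(A/2)^i\big(q+\tfrac1m\mathbf 1\big),\qquad c(q)=\frac{w(q)}{\|w(q)\|_1}.$$
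Then $\|w\|_1\le4$ and $w=q+\frac1m\mathbf 1+\frac12Aw$. Thus $c(q)$ is continuous, is at least $q/4$, and satisfies (12). Apply Lemma B.3. ∎

*Proof of Theorem 4.4.* Use the weighting of Lemma B.6. Put $t=\lceil16r^2\log n\rceil$ and $\ell=2t+1$. Let $e$ be an edge of $\mathcal B_{u,r}$ and let $x$ be either endpoint.

By (4), $h_t(u,x)\le1$, so the sum in (10) for the pair $(u,x)$ is at least $\frac12$. Lemma B.4 with $U=V$ gives $K_{2t}(u,x)\ge\frac14$. By (2) and (12), step $\ell$ selects $e$ with probability at least $1/(16m)$.

For the local bound, put
$$\rho=\sqrt{t\log(8192\,mn)}=O(r\log n),\qquad U=\{z:\psi(u,z)\le\rho\}.$$
Since $\pi(u)\ge1/(8m)$, inequality (11) gives $P^t(u,V\setminus U)\le\frac1{16}$. By Cauchy–Schwarz, the nodes outside $U$ contribute at most $\frac14$ to the sum in (10). Lemma B.4 now gives
$$K_{2t}(u,x)\ge\frac1{16\,\pi(U)}.$$

Let $j\ge1$ be least with $2^j\ge\rho+r+1$, and put $R=2^{j+1}+r+1=O(r\log n)$. Every edge touching $U$ lies in $N(e,2^j)$, so $\pi(U)\le c(N(e,2^j))$. Every edge of $N(e,2^{j+1})$ lies in $\mathcal B_{u,R}$. By (2) and (12), step $\ell$ selects $e$ with probability at least
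$$\frac{c_e}{16\,\pi(U)}\ge\frac1{32\,j(j+1)\,m_{u,R}}=\Omega\Big(\frac1{m_{u,R}\log^2R}\Big).$$

A selected edge is crossed with probability $\frac12$. If one walk crosses each edge of the ball with probability at least $p$, then $k$ independent walks miss some edge with probability at most $me^{-kp}$. This gives the stated number of walks. ∎

### B.3 Proof of Theorem 4.5

Since $K_t$ is positive semidefinite, there are vectors $f_x$ with $K_t(x,y)=\langle f_x,f_y\rangle$. They satisfy $\|f_x\|\ge1$.

**Lemma B.7.** *If $\|\nabla\mathcal L(\theta)\|_\infty\le\lambda/(2m')$, then every edge $e$ with endpoints $x,y$ satisfies*
$$\|f_x-f_y\|^2\le\frac{10\lambda}{t+1}\big(\|f_x\|^2+\|f_y\|^2\big),\qquad c_e\big(\|f_x\|^2+\|f_y\|^2\big)\ge\frac1{5m'}.\tag{13}$$

*Proof.* **The gradient.** Regard $\pi$, $P$, and $\Theta=\operatorname{Tr}P^{t+1}$ as functions of an arbitrary positive vector $c$. Differentiating (1) gives
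$$\frac{\partial P}{\partial c_e}=\mathrm{diag}(\pi)^{-1}\Big(\tfrac14a_ea_e^\top-\tfrac12\mathrm{diag}(a_e)P\Big).$$
Hence
$$\frac{\partial\Theta}{\partial c_e}=(t+1)\Big(\tfrac14\|f_x+f_y\|^2-\tfrac12K_{t+1}(x,x)-\tfrac12K_{t+1}(y,y)\Big).$$
Put $D_z=\frac{t+1}2\big(K_t(z,z)-K_{t+1}(z,z)\big)$. By the parallelogram law,
$$\frac{\partial\Theta}{\partial c_e}=D_x+D_y-\frac{t+1}4\|f_x-f_y\|^2.\tag{14}$$
This also holds for a loop, with $x=y$. Rescaling $c$ leaves $\Theta$ unchanged, so
$$\frac{\partial\mathcal L}{\partial\theta_e}=c_e\frac{\partial\Theta}{\partial c_e}+\lambda\Big(c_e-\frac1{m'}\Big).$$
By hypothesis this is at least $-\lambda/(2m')$. Dividing by $c_e$ gives
$$\frac{t+1}4\|f_x-f_y\|^2+\frac{\lambda}{2m'c_e}\le\lambda+D_x+D_y.\tag{15}$$

**A bound on $D_z$.** Let $p_z=P^t(z,z)=\pi(z)\|f_z\|^2$. By the spectral theorem, the numbers $P^s(z,z)$, $s\ge0$, are the moments of a probability measure on $[0,1]$. Jensen's inequality gives
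$$P^{t+1}(z,z)\ge p_z^{1+1/t}\ge p_z\Big(1-\frac{\log(1/p_z)}t\Big).$$
Since $t+1\le2t$, we obtain
$$D_z\le\|f_z\|^2\log(1/p_z).\tag{16}$$

**A bound on $p_z$.** Apply (15) to the added loop $e$ at $z$, and multiply by $c_e$. We have $c_e\le\pi(z)\le p_z$ and $c_e\|f_z\|^2\le p_z$. Therefore
$$\frac\lambda{2m'}\le\lambda p_z+2p_z\log(1/p_z)\le\tfrac52\lambda\sqrt{p_z}.$$
The last step uses $\lambda\ge1$ and $\sqrt p\,\log(1/p)\le2/\mathrm e<\frac34$. Thus $p_z\ge(5m')^{-2}$, which means $\log(1/p_z)\le2\lambda$.

By (16) and $\|f_z\|\ge1$, the right side of (15) is now at most $\frac52\lambda(\|f_x\|^2+\|f_y\|^2)$. Both terms on its left side are nonnegative, and bounding each separately gives (13). ∎

**Lemma B.8.** *The Hessian of $\mathcal L$ has operator norm at most $\beta:=5n(t+1)^2+\lambda$ everywhere.*

*Proof.* Fix a starting node and a possible history of $t+1$ selections and coin tosses. Let $p(\theta)$ be its probability. Up to a constant, $\log p$ is a sum of $t+1$ terms of the form
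$$\theta_e-\log\sum_fa_f(x)\exp(\theta_f).$$
Each has gradient of Euclidean norm at most $2$ and Hessian of norm at most $1$. From
$$\nabla^2p=p\,\big(\nabla\log p\,\nabla\log p^\top+\nabla^2\log p\big)$$
we get $\|\nabla^2p\|\le5(t+1)^2p$. The first term of (3) sums $p$ over the returning histories, whose total probability from each starting node is at most one. It therefore contributes at most $5n(t+1)^2$. The second term of (3) is $\lambda\log\sum_e\exp(\theta_e)$ plus an affine function, and contributes at most $\lambda$. ∎

*Proof of Theorem 4.5.* By the choice of $t$, we have $\eta:=\sqrt{10\lambda/(t+1)}\le1/(6r)$. For adjacent $x$ and $y$, (13) gives
$$\|f_x-f_y\|\le\eta\big(\|f_x\|+\|f_y\|\big)\le\eta\big(2\|f_x\|+\|f_x-f_y\|\big).$$
Hence $\|f_x-f_y\|\le\frac2{5r}\|f_x\|$. Iterating along a path of length at most $r$ from $v$ to $u$,
$$\|f_u-f_v\|\le\Big(\big(1+\tfrac2{5r}\big)^r-1\Big)\|f_v\|\le(\mathrm e^{2/5}-1)\|f_v\|\le\tfrac12\|f_v\|.$$
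So $|K_t(u,v)-K_t(v,v)|\le\frac12K_t(v,v)$. Multiplying by $\pi(v)$ gives (8).

Let $e$ be an edge of $\mathcal B_{u,r}$ with endpoints $x,y$. By (2), the bound just proved, and (13), step $t+1$ selects $e$ with probability at least
$$\tfrac14c_e\big(\|f_x\|^2+\|f_y\|^2\big)\ge\frac1{20m'}.$$

Finally, $\mathcal L\ge0$ and $\mathcal L(0)\le n$. By Lemma B.8, a gradient step of size $1/\beta$ lowers $\mathcal L$ by at least $\|\nabla\mathcal L\|_2^2/(2\beta)$. While the stopping condition fails, this exceeds $\lambda^2/(8\beta m'^2)$. So there are at most $8\beta nm'^2/\lambda^2=O(n^2t^2m'^2)$ steps. By (14), each gradient is computed from $P^t$ and $P^{t+1}$. ∎

### B.4 Proof of Theorem 4.6

**Proposition B.9** (Filtser [19, Theorem 4]). *For every $n$-node graph and every $r\ge1$, one can compute in randomized polynomial time a partition of the nodes with two properties. Each cluster induces a connected subgraph of diameter at most $\Delta=O(r\log n)$. Each ball of radius $r$ meets at most $\tau=O(\log n)$ clusters.*

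Fix such a partition. In each cluster, choose a center and a breadth-first tree of the induced subgraph. The trees have depth at most $\Delta$. Let $Q$ be the multigraph obtained by contracting each cluster and **keeping all $m$ edges**, so that edges inside a cluster become loops. For a cluster $X$, let $a_e(X)\in\{0,1,2\}$ be the number of endpoints of $e$ in $X$.

Given positive numbers $(c_e)_{e\in E}$, the *jump chain* on $Q$ moves from $X$ by crossing edge $e$ with probability proportional to $c_ea_e(X)$.

**Lemma B.10.** *The tree-guided walk from $u$ can be coupled with the jump chain from the cluster of $u$ so that the following holds for every $s$. Each edge crossed in the first $s$ steps of the jump chain is crossed in the first $\Delta+(2\Delta+1)s$ steps of the tree-guided walk.*

*Proof.* The tree-guided walk first climbs to the center of its cluster, in at most $\Delta$ steps.

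From the center $z$ of a cluster $X$, it descends the tree until it first makes a move $(x,y)$ in which $y$ is not a child of $x$. The probabilities along the descent telescope, so it reaches $x$ during the descent with probability $W(x)/W(z)$. The descent therefore ends with $(x,y)$ with probability $\omega(x,y)/W(z)$.

There are three kinds of final edge $e$.

- An edge leaving $X$ can be used in one direction, with weight $c_e$.
- A non-tree edge inside $X$ can be used in two directions, each with weight $c_e$.
- A tree edge inside $X$ can be used upward, with weight $2c_e$.

In every case, the descent ends with $e$ with probability $c_ea_e(X)/W(z)$. This is the law of one step of the jump chain.

After the move $(x,y)$, the previous node is not the parent of $y$. So the walk climbs to the center of the cluster containing $y$, where a new round begins. Each round takes at most $2\Delta+1$ steps. ∎

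*Proof of Theorem 4.6.* The ball $\mathcal B_{u,r}$ is connected and meets at most $\tau$ clusters. So each of its edges $e$ lies in the ball of radius $\tau$ in $Q$ around the cluster of $u$.

Apply Theorem 4.5 to $Q$ with radius $\tau$. After its auxiliary loops are added, there are $m'\le m+n\le3m$ edges. In polynomial time we obtain a weighting $c$ and a time
$$s=O(\tau^2\log n)=O(\log^3n)$$
such that step $s$ of the weighted walk selects $e$ with probability at least $1/(60m)$.

Call a step *active* if it selects an edge of $E$ and its coin shows heads. Inactive steps do not change the cluster, and the active steps form the jump chain for $(c_e)_{e\in E}$. The jump chain therefore crosses $e$ within its first $s$ steps with probability at least $1/(120m)$. By Lemma B.10, the tree-guided walk crosses $e$ with at least this probability within
$$\Delta+(2\Delta+1)s=O(r\log^4n)$$
steps. Its rule does not depend on $u$. The number of walks follows from the union bound in Appendix B.2.

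For the last assertion, weight $Q$ by Theorem 4.4 instead, again at radius $\tau$. The enlarged radius in $Q$ is $R_Q=O(\log^2n)$. Every edge in the ball of radius $R_Q$ around the cluster of $u$ belongs to $\mathcal B_{u,R}$, where
$$R=(R_Q+1)(\Delta+1)=O(r\log^3n).$$
So the selection probability is $\Omega(1/M)$, and the rest of the argument is unchanged. ∎

### B.5 Proof of Theorem 4.7

*Proof of (a).* Take $s$ complete binary trees $T_1,\dots,T_s$ of depth $h$ and one further node $v$, all with fixed node names. Choose a leaf $y_i$ of each $T_i$. Join $y_i$ to the top of $T_{i+1}$ for $i<s$, and join $y_s$ to $v$. The root $u$ is the top of $T_1$.

The $2^{hs}$ choices give isomorphic rooted trees of maximum degree three and depth $r=\psi(u,v)=s(h+1)$. The distance of a named node from $u$ does not depend on the choice.

Fix the sampler's randomness. Suppose that, for some choice, the walk reaches $v$ within $\ell$ steps. Let $t_i\in\{0,\dots,\ell-1\}$ be the time of its first visit to $y_i$. We claim that $(t_1,\dots,t_s)$ determines the choice.

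Indeed, these times let us replay the walk. Only the neighbor lists of leaves, of tops, and of $v$ depend on the choice. A leaf of $T_i$ visited before time $t_i$ is not $y_i$. The node occupied at time $t_i$ is $y_i$. The node joined to $y_i$ outside $T_i$ is visited only later. So every neighbor list is known when the sampler needs it, and the replay reveals each $y_i$.

Thus at most $\ell^s$ choices succeed. Averaging over the randomness, some choice has success probability at most $(\ell\,2^{-h})^s$.

Now take $s=\lceil2^{h/8}\rceil$, so that $n=s(2^{h+1}-1)+1$. For large $h$, we have $r\ge n^{1/9}$ and $r^3\le2^{h/2}$. With $\ell=r^3$, the success probability is at most $2^{-hs/2}\le2^{-r/4}$. ∎

*Proof of (b).* Each end must be able to reach the other. So the chain is an irreducible birth-and-death chain, and hence reversible. Start from the end with the larger stationary probability. By Proposition B.5 and a union bound over times, one walk reaches the other end within $\ell$ steps with probability at most $2\ell\,\mathrm e^{-r^2/(2\ell)}$. Therefore $2k\ell\,\mathrm e^{-r^2/(2\ell)}\ge\frac12$, which rearranges to the claim. ∎

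*Proof of (c).* For a suitable constant $d$, there are arbitrarily large $d$-regular graphs $\Gamma$ whose simple random walk has second largest eigenvalue at most $\frac14$ [20]. Take one with $N\ge\max(r,d)$ nodes, and replace each edge by a path of length $r$. The new graph has $N\le n\le N^3$ nodes.

Put $\rho=\frac r8\log_dN$ and $t=\lfloor\gamma r^2\log n\rfloor$. For a sufficiently small constant $\gamma$ and all large $N$, we have $t\ge1$ and $\rho^2/(2t)\ge2\log n$. By (11) and $\min\pi\ge n^{-2}$, a walk from any node is farther than $\rho$ from its start at time $t$ with probability at most $2n^{-1/2}$.

As $N\to\infty$, all but an $o(1)$ fraction of the pairs of nodes of $\Gamma$ are at distance more than $\frac14\log_dN$ in $\Gamma$. For such a pair, the two balls of radius $\rho$ in the subdivided graph are disjoint. By Cauchy–Schwarz, the sum in (10) is then at most $2\sqrt{2n^{-1/2}}$, so $h_t^2\ge2-o(1)$.

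Apply the spectral gap inequality of $\Gamma$ to each coordinate of the map $x\mapsto\sqrt{P^t(x,\cdot)}$ and sum. This gives
$$\frac1{|E(\Gamma)|}\sum_{xy\in E(\Gamma)}h_t(x,y)^2\ \ge\ \frac34\cdot\frac1{N^2}\sum_{x,y\in V(\Gamma)}h_t(x,y)^2\ \ge\ \frac32-o(1).$$
The error term is uniform over the allowed weightings. For large $N$, some edge $xy$ of $\Gamma$ therefore has $h_t(x,y)\ge1$. Its endpoints are at distance $r$ in the subdivided graph. ∎
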